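# Worst-case error distribution of finite-dimensional approximations to Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a finite-dimensional Gaussian process (GP) predictor depends on where the random inputs fall. Ferrari Trecate, Williams and Opper bounded its mean. We determine its worst-case upper tail over all processes with given eigenvalues and bounded variance, for every noise level and model order. The result is sharp up to constant factors and an arbitrarily small relative change of the sample size, and some such change is unavoidable. It is attained by a predictor of cost $O(m^2n)$, but not by their $O(n^2m)$ predictor. For the latter we obtain a bound on the generalization error that improves theirs by an unbounded factor.

## 1 Introduction

Exact GP regression on $n$ observations takes $O(n^3)$ operations. A cheaper option is to predict within the span of the first $m$ eigenfunctions of the covariance $C$ (Zhu et al., 1997). Truncating the prior to this span gives Projected Bayes Regression (PBR), of cost $O(m^2n)$.

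Ferrari Trecate, Williams and Opper (1999), henceforth FWO, found the best predictor $g^o$ in this span. They also found a predictor $h^o$ of cost $O(n^2m)$ that is never worse than PBR. When $C(x,x)=\kappa$, their Theorem 6 bounds the generalization error of $h^o$, in excess of the noise variance $\sigma^2$, by

$$\sum_{k>m}\lambda_k+\sum_{k\le m}\lambda_k\frac{\kappa+\sigma^2-\lambda_k}{\kappa+\sigma^2+(n-1)\lambda_k},\tag{1}$$

where the $\lambda_k$ are the eigenvalues of $C$.

For the full GP predictor, Opper and Vivarelli (1999) proved the lower bound $\sum_k\sigma^2\lambda_k/(\sigma^2+n\lambda_k)$. Mourtada and Rosasco (2022, Lemma 2) showed that $1+\kappa/\sigma^2$ times this sum is an upper bound. Both upper bounds concern only the mean, and both charge about $\kappa/n$ for each large eigenvalue even without noise.

Bounds with high probability usually control the smallest eigenvalue of an empirical covariance matrix, which costs a logarithm of the dimension (Cohen et al., 2013; Pillonetto et al., 2019). Sollich and Halees (2002) used processes with independent values on a discrete set to show that the eigenvalues alone allow no nontrivial upper bound. We show that, once the variance is bounded, one such process is essentially the hardest.

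Our results are as follows.

1. A modification of PBR has an error whose upper tail is dominated by that of an explicit sum of independent variables. A matching lower bound holds for every spectrum (Theorem 8). The predictor $h^o$ does not have this property.
2. We bound the error of $h^o$, in mean and in probability. The charge $\kappa/n$ is replaced by one that decays exponentially in $n\lambda_k/\kappa$ (Theorem 9).
3. We give a model order that suffices at all confidence levels at once (Corollary 10). We also show that the trade-off between error and sample size in Theorem 8 is optimal up to a logarithm (Theorem 11).

## 2 Problem statement

We observe $t_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$. The inputs $\bar x=(x_i)$ are i.i.d. with an arbitrary law $p$, the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, and $f$ is a centred GP. The three are independent. On a set of full $p$-measure the covariance has the expansion

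$$C(\xi_1,\xi_2)=\sum_k\lambda_k\varphi_k(\xi_1)\varphi_k(\xi_2),$$

with $\varphi_k$ orthonormal in $L^2(p)$ and $\lambda_k$ positive, nonincreasing and summable. Thus $f=\sum_k\sqrt{\lambda_k}\,\zeta_k\varphi_k$ with independent standard normal $\zeta_k$. Put

$$z(x)=\big(\sqrt{\lambda_k}\varphi_k(x)\big)_{k\le m},\qquad \rho_r(x)=C(x,x)-\sum_{k\le r}\lambda_k\varphi_k^2(x),\qquad \tau_r=\mathrm E\rho_r=\sum_{k>r}\lambda_k .$$

We write $z_i=z(x_i)$, $\Lambda_r=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, $\Lambda=\Lambda_m$, $\bar t=(t_i)$ and $\Phi=(\varphi_k(x_i))\in\mathbb R^{n\times m}$. A prime denotes transposition, and $A_+$ is the positive part of a symmetric matrix $A$.

**Definition 1** *The excess $\bar x$-error and excess generalization error of a predictor $s$ are*

$$\mathcal E_s=\mathrm E\big[(f(x^*)-s(x^*))^2\mid\bar x\big],\qquad \mathcal E^g_s=\mathrm E\,\mathcal E_s,$$

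*where $x^*\sim p$ is an independent test input.*

Adding $\sigma^2$ gives the errors used by FWO. Their classes of predictors are

$$\mathcal H_1=\{z(x)'L\bar t\},\qquad \mathcal H_2=\{z(x)'F\Phi'\bar t\},$$

where the matrices $L$ and $F$ may depend on $\bar x$. For each $\bar x$, the predictors $g^o$ and $h^o$ minimize $\mathcal E_s$ over $\mathcal H_1$ and $\mathcal H_2$ respectively (FWO, Theorem 5). The GP predictor $\hat f$ minimizes it over all predictors.

Throughout, we fix $\alpha\in(0,1/e]$ and set

$$\eta=\alpha\log(e/\alpha),\qquad \nu=(1-\eta)n .$$

Any $\eta\in(0,2/e]$ can be obtained in this way.

**Definition 2** *For an integrable function $\rho\ge0$, sort the indices by increasing $\rho(x_i)$, breaking ties by index. Let $T(\rho)$ be the longest initial segment on which $\sum\rho(x_i)\le7n\,\mathrm E\rho$. The guarded PBR predictor $\tilde b$ is*

$$z(x)'(\sigma^2I+S+R)^{-1}\sum_{i\in T}z_it_i,\qquad S=\sum_{i\in T}z_iz_i',\quad R=(\gamma\Lambda-S)_+,\tag{2}$$

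*with $T=T(\rho_m)$ and $\gamma=\alpha n/2$.*

The set $T$ omits inputs at which the discarded part of the process is unusually large. This resembles the downweighting used by Snelson and Ghahramani (2006). The matrix $R$ adds regularization where the sample falls short. If nothing is omitted and $R=0$, then $\tilde b$ is PBR. It belongs to $\mathcal H_1$, and for $m\le n$ it costs $O(m^2n)$ operations and one sort.

**Definition 3** *For $\kappa,\mu>0$, let $N_k$ be independent Poisson variables with means $\mu\lambda_k/\kappa$, and put*

$$Y_m(\mu)=\tau_m+\sum_{k\le m}\frac{\lambda_k\sigma^2}{\sigma^2+\kappa N_k}.$$

For $m=\infty$ and $\sigma^2\to0$ this is a Poisson version of the missing mass, whose concentration was studied by McAllester and Ortiz (2003). We shall also use

$$a_r=\sum_{k\le r}\frac{\sigma^2\lambda_k}{\sigma^2+\nu\lambda_k},\qquad Z_r=\sum_{k\le r}e^{-\nu\lambda_k/\kappa},\qquad \omega=\mathrm E\,(C(x,x)-\kappa)_+ .$$

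The number $\kappa>0$ is arbitrary unless we assume $C(x,x)\le\kappa$, in which case $\omega=0$. A stationary process satisfies this assumption with $\kappa=\sum_k\lambda_k$.

## 3 Optimal bounds for finite-dimensional models

We need four lemmas. The first is Lemma 3.4 of Tropp (2012), with one deterministic summand, and rests on the concavity theorem of Lieb (1973). We also use the standard fact that $\mathrm{Tr}\,e^A$ and $\mathrm{Tr}\,A_+$ are nondecreasing in the semidefinite order $\preceq$.

**Lemma 4** *If $B$ is a fixed symmetric matrix and the $X_i$ are independent bounded random symmetric matrices, then*

$$\mathrm E\,\mathrm{Tr}\exp\Big(B+\sum_iX_i\Big)\le\mathrm{Tr}\exp\Big(B+\sum_i\log\mathrm Ee^{X_i}\Big).$$

**Lemma 5** *For any $\gamma>0$ and any set $T$ determined by $\bar x$, the predictor $s$ in (2) satisfies*

$$\mathcal E_s\le\tau_m+2\sum_{k\le m}\frac{\sigma^2\lambda_k}{\sigma^2+\gamma\lambda_k}+\frac1\gamma\Big(\sum_{i\in T}\rho_m(x_i)+\mathrm{Tr}\,R\Big).$$

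**Proof.** Fix $\bar x$. Let $\Psi$ have rows $z_i'$ for $i\in T$, and put $M=\sigma^2I+S+R$ and $\zeta=(\zeta_k)_{k\le m}$. The retained observations are $\Psi\zeta+v+\epsilon$, where $v$ comes from the terms $k>m$ of $f$. The three summands are independent, and the covariance $K$ of $v$ has trace $\sum_T\rho_m(x_i)$.

The error in the estimate of $\zeta$ is $M^{-1}[\Psi'(v+\epsilon)-(\sigma^2I+R)\zeta]$. By orthonormality, $\mathcal E_s=\tau_m+\mathrm{Tr}[M^{-1}\Lambda M^{-1}B]$, where

$$B=(\sigma^2I+R)^2+\sigma^2S+\Psi'K\Psi\preceq2\sigma^2M+R^2+\Psi'K\Psi .$$

Since $M\succeq\sigma^2I+\gamma\Lambda$, the term $2\sigma^2M$ contributes at most $2\sum_{k\le m}\sigma^2\lambda_k/(\sigma^2+\gamma\lambda_k)$. For the other two terms use $M^{-1}\Lambda M^{-1}\preceq M^{-1}/\gamma$. From $M\succeq R$ and $M\succeq\Psi'\Psi$ we get $R^{1/2}M^{-1}R^{1/2}\preceq I$ and $\Psi M^{-1}\Psi'\preceq I$. These two terms therefore contribute at most $(\mathrm{Tr}\,R+\mathrm{Tr}\,K)/\gamma$. $\square$

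It remains to control the total shortfall $\mathrm{Tr}\,R$. We apply Lemma 4 on the exterior algebra. Exterior powers were used to bound partial sums of eigenvalues of random matrices by Huang (2019).

For $0\le r\le m$, split $z=(y,y^\perp)$, where $y$ consists of the first $r$ coordinates. For a set $T$ of indices put

$$\Delta_r(T)=\mathrm{Tr}\Big(\alpha n\Lambda_r-\sum_{i\in T}y_iy_i'\Big)_+ .$$

This can only decrease when $T$ grows.

**Lemma 6** *Let $w(x)\in\{0,1\}$ and $G(x)\in[0,1]$ be measurable functions. Put $\Delta=\Delta_r(\{i:w(x_i)=1\})$ and $q=(e-1)\mathrm EG+\mathrm E(1-w)+\omega/\kappa$. Then*

$$\mathrm E\Big[e^{\sum_iG(x_i)+\Delta/\kappa}\,1_{\Delta>0}\Big]\le e^{nq}\,(e^{Z_r}-1).$$

**Proof.** The case $r=0$ is trivial, and by scaling we may take $\kappa=1$. For a symmetric $r\times r$ matrix $A$, define $\widehat A$ on $\bigoplus_{j=1}^r\bigwedge^j\mathbb R^r$ by

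$$\widehat A(v_1\wedge\dots\wedge v_j)=\sum_iv_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_j .$$

The map $A\mapsto\widehat A$ is linear. Wedge products of orthonormal eigenvectors of $A$ diagonalize $\widehat A$. Its eigenvalues are thus the sums of the eigenvalues of $A$ over nonempty index sets. Consequently:

- $\mathrm{Tr}\,e^{\widehat A}=\det(I+e^A)-1$;
- $\mathrm{Tr}\,e^{\widehat A}\ge e^{\mathrm{Tr}A_+}$ if $A_+\ne0$;
- $0\preceq\widehat A\preceq(\mathrm{Tr}A)I$ if $A\succeq0$.

Let $v=y/\max(1,|y|)$ and $U=\widehat{vv'}$, so that $0\preceq U\preceq I$. The matrix $yy'-vv'$ is positive semidefinite with trace $(|y|^2-1)_+$. Since $\mathrm Eyy'=\Lambda_r$ and $|y|^2\le C(x,x)$, we obtain

$$\mathrm E[wU]\succeq\widehat\Lambda_r-\big(\omega+\mathrm E(1-w)\big)I .$$

Put $\theta=\log(1/\alpha)\ge1$ and $X=GI-\theta wU$. Convexity of the scalar exponential gives

$$e^X\preceq e^G\big(I-(1-\alpha)wU\big)\preceq\big(1+(e-1)G\big)I-(1-\alpha)wU .$$

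Hence $\log\mathrm Ee^X\preceq\mathrm Ee^X-I\preceq qI-(1-\alpha)\widehat\Lambda_r$.

The matrix $A=\theta(\alpha n\Lambda_r-\sum_iw(x_i)v_iv_i')$ has $\mathrm{Tr}A_+\ge\Delta$. So the expectation in the lemma is at most

$$\mathrm E\,\mathrm{Tr}\exp\Big(\theta\alpha n\widehat\Lambda_r+\sum_iX(x_i)\Big)\le e^{nq}\,\mathrm{Tr}\,e^{-\nu\widehat\Lambda_r},$$

by Lemma 4 and the identity $1-\alpha-\theta\alpha=1-\eta$. The last trace equals $\prod_{k\le r}(1+e^{-\nu\lambda_k})-1$, which is at most $e^{Z_r}-1$. $\square$

The next lemma shows that omitting observations costs only a constant factor in probability. Heavy trimming can damage the design, but it is rare enough to compensate.

**Lemma 7** *For every process, every $\kappa>0$ and every $0\le r\le m$, there is a function $\Delta\ge0$ of $\bar x$ such that*

$$\alpha\,\mathcal E_{\tilde b}\le15\tau_r+4a_m+\Delta/n,\tag{3}$$

$$\mathrm E\big[e^{\Delta/\kappa}1_{\Delta>0}\big]\le9\,e^{n\omega/\kappa}(e^{Z_r}-1).\tag{4}$$

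*In particular, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\alpha\,\mathcal E_{\tilde b}\le15\tau_r+4a_m+\omega+\frac\kappa n\Big(Z_r+\log\frac9\delta\Big).\tag{5}$$

**Proof.** Let $T^*=T(\rho_m)\cap T(|y^\perp|^2)$ and $\Delta=\Delta_r(T^*)$. The inequality $(a+b)^2\ge a^2/2-b^2$ gives

$$S\succeq\sum_{T^*}z_iz_i'\succeq\Big(\tfrac12\sum_{T^*}y_iy_i'\Big)\oplus\Big(-\sum_{T^*}y_i^\perp y_i^{\perp\prime}\Big).$$

Since $\sum_{T^*}|y_i^\perp|^2\le7n(\tau_r-\tau_m)$, it follows that

$$\mathrm{Tr}\,R\le\Delta/2+(\alpha/2+7)\,n(\tau_r-\tau_m).$$

Insert this in Lemma 5, together with $\sum_T\rho_m(x_i)\le7n\tau_m$ and $\sigma^2+\gamma\lambda_k\ge\frac\alpha2(\sigma^2+\nu\lambda_k)$. The result is $\alpha\mathcal E_{\tilde b}\le(\alpha+14)\tau_r+4a_m+\Delta/n$, which implies (3).

For (4), rescale $\rho_m$ and $|y^\perp|^2$ to functions $\psi_1,\psi_2$ of mean one. A function of mean zero is replaced by the constant $1$. Almost surely this leaves $T^*$ unchanged. For $j\ge0$ and $c\in\{1,2\}$ define

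$$w_j=1\{\max(\psi_1,\psi_2)\le n2^{-j}\},\qquad G_{c,j}=\frac{2^j}n\,\psi_c\,1\{\psi_c\le n2^{-j}\}.$$

Then $0\le G_{c,j}\le1$ and $n\mathrm EG_{c,j}\le2^j$. Markov's inequality gives $n\mathrm E(1-w_j)\le2^{j+1}$.

Let $J$ be the least $j\ge0$ such that $\sum_iG_{c,j}(x_i)\le7\cdot2^j$ for both $c$. It exists because these sums are at most $n$. The set $\{i:\psi_c(x_i)\le n2^{-J}\}$ is an initial segment on which $\sum\psi_c(x_i)\le7n$. Hence $\{i:w_J(x_i)=1\}\subseteq T^*$.

Write $D=e^{n\omega/\kappa}(e^{Z_r}-1)$. By Lemma 6 with $w=w_0$ and $G=0$, the event $J=0$ contributes at most $e^2D$ to the left side of (4). For $j\ge1$,

$$1_{J=j}\le\sum_{c=1}^2\exp\Big(\sum_iG_{c,j-1}(x_i)-7\cdot2^{j-1}\Big).$$

By Lemma 6 with $w=w_j$ and $G=G_{c,j-1}$, this event contributes at most

$$2D\exp\big(2^{j-1}(e-1+4-7)\big)\le2De^{-j}.$$

As $e^2+2/(e-1)<9$, summation proves (4). Markov's inequality then gives (5). $\square$

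We can now prove the main result.

**Theorem 8** *(a) If $C(x,x)\le\kappa$, then for all $n,m,\sigma^2$ and all $u>0$,*

$$\Pr\Big\{\mathcal E_{\tilde b}>\frac{90}\alpha\,u\Big\}\le10\,\Pr\big\{Y_m((1-\eta)n)>u\big\}.\tag{6}$$

*The same inequality therefore holds for $g^o$ and $\hat f$.*

*(b) For every spectrum with $\sum_k\lambda_k\le\kappa$, there are an input law and a process with this spectrum and $C(x,x)\le\kappa$ such that, for all $n,m,\sigma^2,u$,*

$$\Pr\{\mathcal E_{g^o}>u\}\ge\Pr\big\{Y_m((1+\eta)n)>u\big\}-e^{-\eta^2n/4}.\tag{7}$$

*The same holds for $\hat f$ with $m=\infty$. The process is stationary if $\sum_k\lambda_k=\kappa$.*

**Proof.** (a) Scale so that $\kappa=1$. Put $Y=Y_m(\nu)$ and $\delta=\Pr\{Y>u\}$. We may assume $\delta<1/10$. We first draw two consequences of this assumption.

By the Cauchy–Schwarz inequality,

$$a_m^2\le(Y-\tau_m)\sum_{k\le m}\frac{\sigma^2\lambda_k(\sigma^2+N_k)}{(\sigma^2+\nu\lambda_k)^2}.$$

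The last sum has mean $a_m$, so it is below $2a_m$ with probability at least $1/2$. On that event $Y>\tau_m+a_m/2$. Therefore

$$\tau_m\le u,\qquad a_m\le2u.\tag{8}$$

Let $l$ be the number of $k\le m$ with $\lambda_k>u$. If $N_k=0$ for some $k\le l$, then $Y>u$. Thus $1-\delta\le\prod_{k\le l}(1-e^{-\nu\lambda_k})\le e^{-Z_l}$, and so

$$9(e^{Z_l}-1)\le10\delta,\qquad 9e^{Z_l}\le10.\tag{9}$$

*Case 1: $\tau_l-\tau_m\le u$.* Apply Lemma 7 with $r=l$. By (4) and (9), $\Delta=0$ except with probability at most $10\delta$. When $\Delta=0$, (3) and (8) give $\alpha\mathcal E_{\tilde b}\le38u$.

*Case 2: $\tau_l-\tau_m>u$.* The eigenvalues with $l<k\le m$ are at most $u$, so some subset of them has its sum in $(u,2u]$. If all the corresponding $N_k$ vanish, then $Y>u$. Hence

$$\delta\ge e^{-2\nu u},\tag{10}$$

and in particular $\nu u>1$.

The variable $V=\sum_{l<k\le m}\lambda_k1_{N_k=0}$ is at most $Y$, and its variance is at most $u\,\mathrm EV$. If $\mathrm EV\ge3u/2$, Cantelli's inequality would give

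$$\delta\ge\Pr\{V>u\}\ge\frac{(\mathrm EV-u)^2}{(\mathrm EV-u)^2+u\,\mathrm EV}\ge\frac17 .$$

So $\mathrm EV=\sum_{l<k\le m}\lambda_ke^{-\nu\lambda_k}<3u/2$.

Let $r$ be the number of $k\le m$ with $\nu\lambda_k\ge1$. Then $r\ge l$, because $\nu u>1$, and

$$\tau_r\le\tau_m+e\,\mathrm EV\le5.1u,\qquad Z_r\le Z_l+\nu\,\mathrm EV\le Z_l+2\nu u .$$

Apply Lemma 7 with this $r$. By (4), (9) and (10),

$$\Pr\{\Delta>4\nu u\}\le9e^{Z_r-4\nu u}\le10e^{-2\nu u}\le10\delta .$$

Outside this event, (3) gives $\alpha\mathcal E_{\tilde b}\le(76.5+8+4)u<90u$.

(b) We use a process of the kind studied by Sollich and Halees (2002). Take $C(\xi_1,\xi_2)=\kappa(1-|\xi_1-\xi_2|)_+$ on $\mathbb R$, and let $p$ give mass $\lambda_k/\kappa$ to the integer $k\ge1$. If mass remains, put it at $0$ and multiply $f(x)$ by $\min(|x|,1)$.

The values $f(k)$ are independent $N(0,\kappa)$ variables, and the normalized indicator of $k$ is an eigenfunction with eigenvalue $\lambda_k$. If $k$ is sampled $B_k$ times, the posterior variance of $f(k)$ is $\kappa\sigma^2/(\sigma^2+\kappa B_k)$. Thus

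$$\mathcal E_{g^o}=\tau_m+\sum_{k\le m}\frac{\lambda_k\sigma^2}{\sigma^2+\kappa B_k},$$

and $\mathcal E_{\hat f}$ is the same expression with $m=\infty$.

Extend $\bar x$ to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable of mean $(1+\eta)n$. The counts among the first $n'$ inputs are independent Poisson variables, and they dominate the $B_k$ when $n'\ge n$. Finally, $\Pr\{n'<n\}\le e^{-\eta^2n/(2+2\eta)}\le e^{-\eta^2n/4}$. $\square$

To read the theorem in terms of confidence levels, let $Q_\delta(\mu)$ be the $(1-\delta)$-quantile of $Y_m(\mu)$. With probability $1-\delta$, the error of $\tilde b$ is at most $90\,Q_{\delta/10}((1-\eta)n)/\alpha$. For $\delta\ge e^{-\eta^2n/4}$, no predictor in $\mathcal H_1$ can guarantee less than $Q_{2\delta}((1+\eta)n)$ over all processes with the same spectrum and variance bound. The predictor $\tilde b$ uses neither $\delta$ nor $\kappa$.

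We turn to $h^o$. The first bound below requires no assumption on $C(x,x)$.

**Theorem 9** *For every process, every $\kappa>0$ and every $0\le r\le m$,*

$$\alpha\,\mathcal E^g_{h^o}\le(1+\alpha)\tau_r+\omega+\sum_{k\le r}\Big(\frac{2\sigma^2\lambda_k}{\sigma^2+\nu\lambda_k}+\frac\kappa n\,e^{-\nu\lambda_k/\kappa}\Big).\tag{11}$$

*If $C(x,x)\le\kappa$, then $\alpha\,\mathcal E^g_{h^o}\le4\,\mathrm EY_m(\nu)$ and, with probability at least $1-\delta$,*

$$\alpha\,\mathcal E_{h^o}\le6\,\mathrm EY_m(\nu)+\frac\kappa n\log\frac1\delta .\tag{12}$$

**Proof.** Form the predictor (2) with order $r$, with all observations, and with $\gamma=\alpha n$. It lies in $\mathcal H_2$. With $\Delta=\Delta_r(\{1,\dots,n\})$, Lemma 5 and the optimality of $h^o$ give

$$\alpha\,\mathcal E_{h^o}\le\alpha\tau_r+2a_r+\frac1n\Big(\sum_i\rho_r(x_i)+\Delta\Big).\tag{13}$$

Take $w=1$ in Lemma 6. Since $\mathrm Ee^{\sum G(x_i)}\le e^{nq}$, adding the contribution of the event $\Delta=0$ yields

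$$\mathrm Ee^{\sum G(x_i)+\Delta/\kappa}\le e^{nq+Z_r}.\tag{14}$$

For $G=0$, Jensen's inequality gives $\mathrm E\Delta\le n\omega+\kappa Z_r$. Averaging (13) proves (11).

If $C(x,x)\le\kappa$, we may take $G=\rho_r/\kappa$ in (14). Markov's inequality then shows that, with probability at least $1-\delta$,

$$\alpha\,\mathcal E_{h^o}\le(\alpha+e-1)\tau_r+2a_r+\frac\kappa n\Big(Z_r+\log\frac1\delta\Big).$$

It remains to compare these bounds with $\mathrm EY_m(\nu)$. The event $N_k=0$ and Jensen's inequality show that

$$d_k:=\mathrm E\frac{\sigma^2}{\sigma^2+\kappa N_k}\ge\max\Big\{e^{-\nu\lambda_k/\kappa},\ \frac{\sigma^2}{\sigma^2+\nu\lambda_k}\Big\}.\tag{15}$$

Let $r$ count the $k\le m$ with $\nu\lambda_k\ge\kappa$. Then

$$2a_r+\frac\kappa nZ_r\le3\sum_{k\le r}\lambda_kd_k,\qquad \tau_r\le\tau_m+e\sum_{r<k\le m}\lambda_kd_k .$$

Both remaining claims follow, since $e(1+\alpha)<4$ and $e(\alpha+e-1)<6$. $\square$

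**Remark.** Integrating (7) over $0\le u\le\kappa$ gives a process with $\mathcal E^g_{h^o}\ge\mathrm EY_m((1+\eta)n)-\kappa e^{-\eta^2n/4}$. The mean bound in Theorem 9 is thus sharp in the same sense as Theorem 8.

## 4 Choosing $m$

FWO argue heuristically that one should keep the eigenvalues above $\sigma^2/n$. In the worst case the threshold involves $\kappa$ as well. Put

$$m^*=\#\{k:\nu\lambda_k\ge\max(\kappa,\sigma^2)\}.$$

When $C(x,x)\le\kappa$ we have $\sum_k\lambda_k\le\kappa$, so $m^*\le n$.

**Corollary 10** *If $C(x,x)\le\kappa$ and $m\ge m^*$, then for all $u>0$,*

$$\Pr\{\mathcal E_{\tilde b}>450u/\alpha\}\le10\,\Pr\{Y_\infty(\nu)>u\}.$$

**Proof.** We may assume that the probability on the right is below $1/10$. The terms of $Y_\infty(\nu)$ with $k>m$ have a sum in $[0,\tau_m]$, and by (15) its mean is at least $\tau_m/e$. If $\tau_m>0$, this sum exceeds $\tau_m/4$ with probability at least $\frac43(\frac1e-\frac14)>\frac1{10}$. Hence $\tau_m\le4u$, and $Y_m(\nu)\le Y_\infty(\nu)+4u$. Now apply (6) at $5u$. $\square$

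By Theorem 8(b), order $m^*$ therefore matches the worst-case performance of the full GP predictor, in the sense of that theorem. For a particular process with little noise, a larger order may still help.

## 5 Examples

**Comparison with (1).** Let $C(x,x)=1$, $\sigma^2\le1$ and $\alpha=1/e$, so that $\nu>n/4$. Each eigenvalue in $[2/n,1/2]$ contributes at least $1/(4n)$ to (1), and also to the bound of Mourtada and Rosasco.

- *Equal leading eigenvalues.* Suppose $\lambda_1=\dots=\lambda_m$, with $m\ge2$, $\tau_m\le1/2$ and $n\ge4m$. The earlier bounds are at least $m/(4n)$. With $r=m$, (11) gives $O\big(\tau_m+\frac mn(\sigma^2+e^{-n/(8m)})\big)$.
- *Geometric decay.* For $\lambda_k=2^{-k}$ the earlier bounds are at least of order $(\log n)/n$. With $r=m=m^*$, (11) gives $O((1+\sigma^2\log n)/n)$, and (5) gives $O((\sigma^2\log n+\log(2/\delta))/n)$. For comparison, the high-probability bound of Sterge et al. (2020) for the related noiseless problem of kernel PCA reconstruction has order $(\log n)^2/n$.
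- *Polynomial decay.* The covariance in the experiments of FWO has $\lambda_k\asymp k^{-4}$. Here (1) and (11) both give order $n^{-3/4}$. With $r=m=m^*$, (5) shows that this order holds except with probability $\exp(-n^{1/4})$.

**No predictor in $\mathcal H_2$ satisfies (6).** Let $f(x)=(\zeta_1+\zeta_2x)/\sqrt2$, where $x=\pm1$ with probability $q/2$ each and $x=0$ otherwise. Take $\kappa=m=1$ and $\sigma^2=q=n^{-3}$. Then $\varphi_1=1$, $\lambda_1=1/2$ and $\lambda_2=q/2$.

We have $Y_1(\nu)\le q$ unless $N_1=0$. By (6), $\mathcal E_{\tilde b}\le90n^{-3}/\alpha$ except with probability at most $10e^{-\nu/2}$.

On the other hand, exactly one input is nonzero with probability $nq(1-q)^{n-1}\sim n^{-2}$. On that event $\Phi'\bar t$ equals $(n\zeta_1\pm\zeta_2)/\sqrt2$ plus noise, so the variance of $\zeta_1$ given $\Phi'\bar t$ is at least $1/(1+n^2)$. Every predictor in $\mathcal H_2$ then has error at least $1/(2+2n^2)$. Thus (6) fails for $h^o$ and for PBR, whatever the constants.

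**The loss in sample size is necessary.** As $\eta\to0$, the factor $90/\alpha$ in (6) is $O(\eta^{-1}\log(1/\eta))$. A process of rank two shows that this is nearly optimal, even for the full GP predictor.

**Theorem 11** *Let $A,K>0$ and $0\le\eta_0<1$. Suppose that*

$$\Pr\{\mathcal E_{\hat f}>Ku\}\le A\,\Pr\{Y_m((1-\eta_0)n)>u\}$$

*for all input laws, all processes with $C(x,x)\le\kappa$, and all $n,m,\sigma^2,u$. Then $K\eta_0\ge1/4$.*

**Proof.** Take $\kappa=m=1$, $q,d\in(0,1)$ and $0<\xi<\min(1,1/(4K))$. Give the inputs $0,1,2$ the probabilities $1-q$, $q\xi$ and $q(1-\xi)$. Let $f(0)=0$, and let $f(1),f(2)$ have unit variance and correlation $\sqrt{1-d}$. Then

$$\lambda_1+\lambda_2=q,\qquad\lambda_1\lambda_2=q^2\xi(1-\xi)d .$$

Choose $\sigma^2=\lambda_2$ and $u=2\lambda_2$, so that $Y_1>u$ requires $N_1=0$.

The variance of $f(2)$ given $f(1)$ is $d$. If the input $2$ is never sampled, then, since $\lambda_1\ge q/2$,

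$$\mathcal E_{\hat f}\ge q(1-\xi)d=\frac{\lambda_1\lambda_2}{q\xi}\ge\frac u{4\xi}>Ku .$$

The hypothesis therefore gives $(1-q(1-\xi))^n\le Ae^{-(1-\eta_0)n\lambda_1}$ for all $n$. Hence

$$-\log(1-q(1-\xi))\ge(1-\eta_0)\lambda_1 .$$

Let $d\to0$, so that $\lambda_1\to q$. Then divide by $q$ and let $q\to0$. We obtain $\eta_0\ge\xi$ for every admissible $\xi$. As $\eta_0<1$, this forces $\eta_0\ge1/(4K)$. $\square$

## 6 Discussion

The eigenvalues and a bound on the prior variance determine the worst-case upper tail of the prediction error, up to the factors in Theorem 8. Two inexpensive changes to PBR attain it. The predictor $h^o$ attains the corresponding mean, but the statistic $\Phi'\bar t$ on which it relies can be spoiled by a single unusual input.

The constants have not been optimized, and (1) can be numerically smaller than (11) when the noise is large or the eigenvalues decay slowly. The lower bound (7) says nothing about probabilities below $e^{-\eta^2n/4}$. We also leave open whether the logarithm separating Theorems 8 and 11 can be removed.
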